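# A FACTORIAL LOWER BOUND FOR PATHS OF ROBUST STATIONARY POINTS OF A LINEAR FUNCTION ON THE UNIT SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract** For every fixed $\theta\in(0,1)$ and all large $n$, a linear function $f$ from the unit simplex $S^{n-1}$ into $R^n$ is constructed with the following property. Two of its $\theta$-robust stationary points can be joined by a path of such points, but along every path of this kind the components of $f$ pass through at least $n!/(C\log n)^n=(n!)^{1-o(1)}$ rankings. Here $C$ depends only on $\theta$, and the exponent $1$ is best possible. As a consequence, Yang's simplicial algorithm, started at the barycenter with any grid size, can need $(n!)^{1-o(1)}$ pivot steps to pass from a $1/2$-robust to a $1/4$-robust stationary point. This happens for an integer matrix with entries of size $O(\log n)$ and persists under small perturbations. The construction carries over to paths of $\theta$-proper equilibria of $n\times n$ bimatrix games.

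**Keywords:** Robust stationary point, proper equilibrium, simplicial algorithm, path following, lower bound.

## 1 Introduction

Let $f$ be a continuous function from the unit simplex
$$S^{n-1}=\Big\{x\in R^n_+ \;\Big|\; \sum_{i=1}^n x_i=1\Big\}$$
into $R^n$. Yang [20] calls an interior point $x$ a $\theta$-robust stationary point if $x_i\le\theta x_j$ whenever $f_i(x)<f_j(x)$. Limits of such points as $\theta$ tends to zero are robust stationary points, the counterpart of Myerson's proper equilibria [15]. To approximate them, Yang's algorithm follows a piecewise linear path through regions indexed by the rankings of the components of $f$. There are more than $n!$ such regions, whereas pivoting methods for ordinary stationary points keep track only of subsets of the coordinates. We ask whether the factorial is really incurred, and whether a better triangulation or a better path could avoid it.

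Exponential lower bounds are known for several related methods: Lemke's algorithm (Murty [14]), piecewise linear homotopy algorithms on linear equations (Todd [18]), and the Lemke–Howson algorithm (Savani and von Stengel [16]). Hirsch, Papadimitriou and Vavasis [9] bound the number of evaluations needed for nonlinear functions given by an oracle. Path-following methods for refinements have been proposed by Yamamoto [19], van der Laan, Talman and Yang [12], Sørensen [17], and Cao, Chen and Dang [3]. For the complexity of proper equilibria see [8, 17, 21]. We know of no earlier superexponential lower bound for paths of $\theta$-robust points or $\theta$-proper equilibria.

In this paper we show that nearly the whole factorial is incurred, and that the cause is the shape of the set of $\theta$-robust points. Fix $\theta\in(0,1)$. For large $n$ and any positive integer $D$ we construct a linear function with $f_1>f_2>f_i$ for all $i>2$. Every connected set of its $\theta$-robust points on which $x_2/x_1$ falls from $1/D$ to $1/(2D)$ exhibits at least $n!/(C\log n)^n$ rankings (Theorem 5.1). No triangulation or family of polytopes appears in this statement. It applies to every method that reaches a $\theta$-robust point with all coordinates at least $1/D$, for some $D$ independent of $f$, and then moves continuously through $\theta$-robust points to a $1/(2D)$-robust point. The bound is optimal up to a factor $(O(\log n))^n$, and it holds for Yang's algorithm (Theorem 6.1).

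The result concerns path following only, since the stationary point of our function is obvious. Methods whose paths leave the set of $\theta$-robust points, for instance because of barrier terms or an artificial variable, are not covered.

The closest earlier work is that of Goldberg, Papadimitriou and Savani [7], who make a homotopy path simulate a computation while one player is switched from one action to another. We borrow that plan. We also use gates simulated by equilibrium conditions, in a three-valued form as in [5], and Bennett's copying and uncomputing [1]. A simulation on bits, however, gives only $2^{O(n)}$ states with $n$ coordinates. The new ingredient is a memory that stores a *permutation* in the order of a group of coordinates. It can be read and rewritten although robustness puts no upper bound on the ratios of coordinates, and all but $O(n/\log n)$ coordinates serve as memory.

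Section 2 contains the definitions and the upper bound. Section 3 describes a reversible counter on tuples of permutations, and Section 4 builds it into a linear function. The lower bound is proved in Section 5 and applied to Yang's algorithm in Section 6. Section 7 gives examples for economies and games.

## 2 Paths of robust stationary points

Let $N=\{1,\dots,n\}$ and $0<\theta<1$.

**Definition 2.1** ([20]) *A point $x\in S^{n-1}$ is a $\theta$-robust stationary point of $f$ if all its coordinates are positive and $f_i(x)<f_j(x)$ implies $x_i\le\theta x_j$. The set of these points is denoted by $X(\theta)$.*

The *ranking* at $x$ is the weak order on $N$ given by the numbers $f_i(x)$. There are at most $2^{n-1}n!$ weak orders on $N$.

**Definition 2.2** *Let $J_1,\dots,J_L$ be disjoint subsets of $N$ of size $q$. A pattern is a choice of a linear order on each of them. A point $x$ displays the pattern if on each $J_\rho$ the numbers $f_i(x)$ are strictly ordered in the chosen way. A set displays the pattern if one of its points does.*

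There are $(q!)^L$ patterns, and different patterns require different rankings. The next lemma limits what a lower bound can achieve.

**Lemma 2.3** *If $f$ is affine, any two points in the same connected component of $X(\theta)$ are joined in $X(\theta)$ by a path with at most $2^{n-1}n!$ linear pieces.*

Proof: For a weak order $\preceq$, consider the interior points with $f_i(x)\le f_j(x)$ for $i\preceq j$ and $x_i\le\theta x_j$ for $i\prec j$. They form a convex, relatively closed subset of $X(\theta)$, and these finitely many sets cover $X(\theta)$. Two points of one component are therefore linked by a sequence of distinct such sets in which consecutive sets meet. One segment in each set suffices. □

We next recall the polytopes of [20]. Let $v$ be an interior point, with coordinates $v_{(1)}\ge\dots\ge v_{(n)}$ in decreasing order. For $0<t<1$ let $p(t)\in S^{n-1}$ have coordinates proportional to $v_{(i)}t^{i-1}$, and put
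$$A(t)=\Big\{x \;\Big|\; \sum_{i\in N}x_i=1,\ \ \sum_{i\in J}x_i\le p_1(t)+\dots+p_{|J|}(t)\ \text{ for all } J\subset N\Big\}.$$
This is the convex hull of the permutations of $p(t)$.

Let $I$ be a chain of nonempty proper subsets of $N$. We write $F_t(I)$ for the face of $A(t)$ on which the constraints $J\in I$ are binding. We write $F^*(I)$ for the cone of vectors $\beta 1_N+\sum_{J\in I}\mu_J1_J$ with $\beta\in R$ and $\mu_J\ge0$, where $1_J$ is the indicator vector of $J$. By linear programming duality, $x$ is a stationary point of $f$ on $A(t)$ exactly when $x\in F_t(I)$ and $f(x)\in F^*(I)$ for some, possibly empty, chain $I$. The following is essentially contained in Lemma 4.2 of [20].

**Lemma 2.4** *Let $x\in F_t(I)$ and $y\in F^*(I)$. Then $x_i\ge p_n(t)$ for all $i$, and $y_i<y_j$ implies $x_i\le tx_j$. If $y_1>y_2>y_i$ for all $i>2$, then $x_2/x_1=t\,v_{(2)}/v_{(1)}$.*

Proof: The constraint for $N\setminus\{i\}$ gives $x_i\ge p_n(t)$. If $y_i<y_j$, some $J\in I$ contains $j$ but not $i$. Compare its binding constraint with the constraints for $J\cup\{i\}$ and $J\setminus\{j\}$. This gives $x_i\le p_{|J|+1}(t)\le t\,p_{|J|}(t)\le tx_j$. Under the last hypothesis $\{1\}$ and $\{1,2\}$ belong to $I$, so $x_1=p_1(t)$ and $x_2=p_2(t)$. □

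## 3 The counter

Let $q\ge3$, $L\ge1$ and $m=q+2$. A *word* is a permutation $w=(w_1,\dots,w_m)$ of $1,\dots,m$. For a permutation $\pi$ of the positions, $w\pi$ is the word with entries $w_{\pi(i)}$. We use three such operations:

- $\tau$ interchanges the first two entries;
- $\varphi$ interchanges the last two entries;
- $\sigma$ rotates the first $q$ entries, so that $w\sigma=(w_2,\dots,w_q,w_1,w_{q+1},w_{q+2})$.

The *flag* of $w$ is up if $w_{q+1}>w_{q+2}$, and down otherwise. Let $w^*=(1,\dots,q,q+2,q+1)$.

The counter has registers $0,1,\dots,L+1$ containing words $y^0,\dots,y^{L+1}$, all equal to $w^*$ at the start. Register $0$ is a spare. Register $L+1$ is the *clock*, which shows $j\in\{0,\dots,q-1\}$ when it contains $w^*\sigma^j$. Each reading of the clock can be tested by one comparison: it shows $0$ if and only if $y^{L+1}_1<y^{L+1}_q$, and it shows $j\ge1$ if and only if $y^{L+1}_{q-j}>y^{L+1}_{q-j+1}$.

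**Definition 3.1** *A round consists of the following $3L+1$ instructions.*

*(1) For $\rho=1,\dots,L$, apply $\tau$ to $y^\rho$ under the following condition. The flags of $y^1,\dots,y^{\rho-1}$ are up, the flag of $y^\rho$ is down, and the clock shows either $0$ or some $j\in\{1,\dots,q-2\}$ for which*
$$y^\rho_{q-j+1}<\dots<y^\rho_q<\max\{y^\rho_1,y^\rho_2\}.$$

*(2) For $\rho=1,\dots,L$, apply $\varphi$ to $y^\rho$ if the flags of $y^1,\dots,y^{\rho-1}$ are up, the clock shows $0$, and $y^\rho_1<\dots<y^\rho_q$.*

*(3) For $\rho=1,\dots,L+1$, apply $\sigma$ to $y^\rho$.*

*The counter is at home if the clock shows $0$ and the flags of $y^1,\dots,y^L$ are up.*

Every instruction has the form "if $\Phi$, apply $\pi$ to $y^\rho$", where applying $\pi$ to $y^\rho$ does not change the truth of $\Phi$.

The next proof uses the classical fact that the transpositions along the edges of a tree multiply to a full cycle (Dénes [6]). Spanning trees are used in a related way to generate permutations in [10].

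**Lemma 3.2** *Let $T=q(q!+1)^L$. The counter is not at home after $k$ rounds for $0<k<T$. Every $L$-tuple of words ending in $(q+1,q+2)$ occurs as $(y^1,\dots,y^L)$ after $k$ rounds for some such $k$.*

Proof: Let $V$ consist of $w^*$ and the $q!$ words ending in $(q+1,q+2)$. We define a tree on $V^L$ with root $(w^*,\dots,w^*)$. To obtain the parent of any other tuple, take its first component $u\ne w^*$. If $u=(1,\dots,m)$, replace it by $w^*$. Otherwise interchange the two entries at the first descent of $u$. Repeating this step leads to the root.

When the clock shows $j$ at the start of a round, put $u^\rho=y^\rho\sigma^{-j}$. Part (3) of a round does not change the words $u^\rho$. For $j\le q-2$, instruction $\rho$ of part (1) interchanges $u^\rho_{j+1}$ and $u^\rho_{j+2}$ exactly when $u^\rho$ is the first component different from $w^*$ and
$$u^\rho_1<\dots<u^\rho_j<\max\{u^\rho_{j+1},u^\rho_{j+2}\}.$$
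For $j=0$ this inequality is void. The condition says that one of the two words related by the interchange has its first descent at position $j+1$. So the instruction transposes the ends of all tree edges of that type, and these edges are disjoint. In the same way, for $j=0$, instruction $\rho$ of part (2) transposes the ends of all edges that change the flag of component $\rho$.

Thus $q$ rounds starting with the clock at $0$ act on $V^L$ as a product of the transpositions of all tree edges, each taken once. When these factors are multiplied one at a time, each joins two different cycles, because the edges contain no circuit. The product is therefore a single cycle of length $(q!+1)^L$. Both assertions follow. □

We now split each instruction into three *exchanges*. An exchange has a target register and two *sources*. The value of the first source is the old word of the target, and the value of the second becomes its new word. The instruction "if $\Phi$, apply $\pi$ to $y^\rho$" is carried out as in Table 1. There $\Phi(w)$ means $\Phi$ evaluated with $w$ in the place of $y^\rho$.

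Table 1. The three exchanges of an instruction.

| Target | First source | Second source |
|---|---|---|
| $0$ | $w^*$ | $y^\rho$ |
| $\rho$ | $y^0$ | $y^0\pi$ if $\Phi(y^0)$, otherwise $y^0$ |
| $0$ | $y^\rho\pi^{-1}$ if $\Phi(y^\rho)$, otherwise $y^\rho$ | $w^*$ |

The first source in the last row equals $y^0$ because $\Phi$ is invariant under $\pi$. Every nonconstant source *reads* one register, namely $0$ or $\rho$ as shown. No source depends on the target of its own exchange, even through $\Phi$.

A round now consists of $E=9L+3$ exchanges, numbered $e=0,\dots,E-1$. Exchange $e$ has target $\rho_e$ and sources $\Sigma_{2e}$ and $\Sigma_{2e+1}$. We denote by $\omega_j$ the contents of all registers after $j$ exchanges, so that $\omega_{kE}$ is the state after $k$ rounds.

## 4 The function

Fix $\theta\in(0,1)$ and a positive integer $D$, and write $X=X(\theta)$. Put $\gamma=(1-\theta)/(L+7)$, and let $s$ be the least integer with $\theta^s\le\gamma$.

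Apart from $1$ and $2$, the indices are *control* indices, *data* indices, or unused. Each control or data index $i$ will receive a linear form $\ell_i(x)$ with integer coefficients. Let the integer $H$ be one more than the largest absolute value of these coefficients. We define
$$f_1=4H,\qquad f_2=3H,\qquad f_i=\begin{cases}2H+\ell_i(x)& i\text{ a control index},\\ \ell_i(x)& i\text{ a data index},\\ -H& i\text{ unused}.\end{cases}\tag{4.1}$$
Since $\sum_i x_i=1$, we have $f(x)=Mx$ for an integer matrix $M$ with entries at most $4H$ in absolute value. Throughout $S^{n-1}$, index $1$ ranks first and index $2$ second. They are followed by the control indices and then by the data indices.

One control index $r$, the *reference*, has $\ell_r=0$. We usually specify $\ell_i$ through the *height* $h_i=\ell_i(x)/(sx_r)$. There are also *rungs* of constant height. For each integer $c$ with $0<|c|<s$ there is a control index of height $c/s$, and for each integer $c$ with $-2s<c<6s$ there is a data index of height $c/s$.

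**Lemma 4.1** *Let $x\in X$.*

*(1) For a control index $i$, $h_i\ge1$ implies $x_i\ge x_r/\gamma$, and $h_i\le-1$ implies $x_i\le\gamma x_r$.*

*(2) For a data index $i$, $x_i\le\gamma x_r$.*

*(3) If $i,j$ are data indices with $h_i\le c$ and $h_j\ge c+1$ for an integer $c\in[-2,5]$, then $x_i\le\gamma x_j$.*

Proof: In each case $s-1$ rungs with distinct values of $f$ rank strictly between the two indices compared. Apply Definition 2.1 $s$ times. □

**Gates.** For a control index $\alpha$ put $z(\alpha)=x_\alpha/x_r$. We call $\alpha$ *true* if $z(\alpha)\ge3$ and *false* if $z(\alpha)\le1/3$. It may be neither. By Lemma 4.1, at points of $X$ height at least $1$ makes it true, and height at most $-1$ makes it false. We use two kinds of gate.

A *test* $[\ell>0]$ of an integer linear form $\ell$ uses an auxiliary control index $\alpha'$ with $\ell_{\alpha'}=\ell$. The test itself is a control index of height $\lceil1/(1-\theta)\rceil\,(z(\alpha')-1)$. If $\ell(x)>0$, then $z(\alpha')\ge1/\theta$ and the test is true. If $\ell(x)<0$, then $z(\alpha')\le\theta$ and the test is false.

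A *NOR gate* with inputs $\alpha,\alpha'$ is a control index of height $2-z(\alpha)-z(\alpha')$. It is false if one input is true, and true if both are false.

From NOR gates we build $\neg$, $\vee$ and $\wedge$ in the usual way. These are correct on inputs that are true or false. Moreover, *one false input makes a conjunction false, and one true input makes a disjunction true, whatever the other inputs are.*

**Bands.** A *band* is a group of $m$ data indices. There is one band for each register $\rho$, with coordinates $x^\rho_1,\dots,x^\rho_m$. There are six further bands, called *buses*: $W_*$, and $W_\pi$ for $\pi\in\{\mathrm{id},\tau,\varphi,\sigma,\sigma^{-1}\}$. The coordinates of a bus $W$ are written $x^W_i$. In terms of gates $\mathrm{read}_\rho$, $\mathrm{write}_\rho$ and $\mathrm{off}_W$ specified below, position $i$ has the following height:
$$\begin{aligned}
\text{in register }\rho:&\quad 3+3z(\mathrm{read}_\rho)-3z(\mathrm{write}_\rho)+\Big(x^\rho_i+\sum_W x^W_i\Big)\Big/x_r,\\
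\text{in }W_\pi:&\quad -3z(\mathrm{off}_{W_\pi})+\Big(\sum_{\rho=0}^{L+1}x^\rho_{\pi(i)}\Big)\Big/x_r,\\
\text{in }W_*:&\quad -3z(\mathrm{off}_{W_*})+\Big(\sum_{j:\,w^*_j\le w^*_i}x^{W_*}_j\Big)\Big/x_r.
\end{aligned}\tag{4.2}$$

A band *holds* the word $w$ at $x$ if its coordinates satisfy $x_i\le\theta x_j$ whenever $w_i<w_j$. It is *locked* at $w$ if its heights satisfy $h_i<h_j$ whenever $w_i<w_j$. The proof of the lower bound rests on the following observation:

*Holding $w$ is a closed condition, being locked at $w$ is an open condition, and at points of $X$ the second implies the first.*

We say that $x$ holds, or is locked at, a state $\omega$ if this is so for every register. A bus $W$ is *selected* if $\mathrm{off}_W$ is false and the other five off-gates are true.

**Lemma 4.2** *Let $x\in X$. Then $W_*$ holds $w^*$, and the following statements are valid.*

*(1) If register $\rho$ holds $w$ and $\mathrm{write}_\rho$ is false, then the register is locked at $w$.*

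*(2) If in addition $\mathrm{read}_\rho$ is true and all other read-gates are false, then each $W_\pi$ holds $w\pi$.*

*(3) Suppose a bus holding $w$ is selected. Then every register that holds $w$ is locked at $w$. So is every register $\rho$ for which $\mathrm{write}_\rho$ is true and $\mathrm{read}_\rho$ is false.*

Proof: As all coordinates are positive, $W_*$ is locked at $w^*$ and hence holds it. Its coordinates therefore sum to at most $\gamma x_r/(1-\theta)$. Together with Lemma 4.1(2), this shows that the last term of each height in (4.2) lies in $[0,1]$. Within a band only this last term depends on $i$.

We use one estimate repeatedly. Suppose that $0<\xi\le\theta\xi'$, and that $\eta$ and $\eta'$ are sums of fewer than $L+7$ numbers in $[0,\gamma\xi']$. Then
$$(\xi'+\eta')-(\xi+\eta)\ge(1-\theta)\xi'-\eta>0.\tag{4.3}$$
So if one band in a sum holds a word and lies above all the others in the sense of Lemma 4.1(3), it determines the order of the sum.

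In (1), the register has heights at least $2$, and all buses have heights at most $1$. In (2), register $\rho$ has heights at least $11$, and all other registers have heights at most $5$. In both cases (4.3) gives the claim.

In (3), the selected bus has heights at least $-1$, and the other buses have heights at most $-8$. By (4.3), the sums $\sum_Wx^W_i$ are strictly ordered as $w$. Adding a register that holds $w$ preserves this order. If instead $\mathrm{write}_\rho$ is true and $\mathrm{read}_\rho$ is false, register $\rho$ has heights at most $-4$. Its own coordinates are then among the small terms in (4.3). □

**Wiring.** We single out a gate $\beta$, defined in (4.4) below, and put
$$a(x)=8E+5-(8E+8)D\,\frac{x_2}{x_1},\qquad b(x)=z(\beta).$$
Then $x_2\ge x_1/D$ means $a\le-3$, and $x_2\le x_1/(2D)$ means $a\ge4E+1$. A comparison of $a$ or $b$ with an integer is a test of an integer linear form. A double inequality stands for the conjunction of two tests.

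Introduce an additional source $\Sigma_{-1}=w^*$, and define
$$\begin{aligned}
\mathrm{act}_{-1}&=[a<-1],\\
\mathrm{act}_k&=[2k<a<2k+2]\wedge[b>2],\qquad 0\le k<2E,\\
\mathrm{write}_\rho&=[a<-2]\vee\bigvee_{e:\,\rho_e=\rho}\big([4e+1<a<4e+3]\wedge[b>2]\big),\\
\mathrm{read}_\rho&=\bigvee_{k:\ \Sigma_k\text{ reads }\rho}\mathrm{act}_k,\\
\mathrm{off}_W&=\neg\bigvee_k\big(\mathrm{act}_k\wedge\mathrm{use}_{k,W}\big).
\end{aligned}$$
Here $\mathrm{use}_{k,W}$ says that source $\Sigma_k$ uses bus $W$. The source $w^*$ uses $W_*$, and a plain copy uses $W_{\mathrm{id}}$. A source "$y\pi$ if $\Phi(y)$, otherwise $y$" uses $W_\pi$ if $\Phi$ is true and $W_{\mathrm{id}}$ if it is false. Boolean constants are simplified away.

Each condition $\Phi$ is built from tests comparing two coordinates of one band. Comparisons within the word $y$ being read are made on the bus $W_{\mathrm{id}}$. The clock and the flags of the earlier registers are tested on those registers themselves.

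Finally, let $\mathrm{home}$ be the conjunction of the tests, made on the registers, which say that the counter is at home. We set
$$\beta=[0<a<4E]\wedge\big([b>1]\vee\mathrm{home}\big).\tag{4.4}$$
The gate $\beta$ depends on its own value. This causes no difficulty, because each gate rule is an implication valid at every point of $X$.

**Size.** The whole wiring needs only $O(q+L)$ gates. Indeed, the parts of the conditions in Definition 3.1 that concern the clock and the word being read are evaluated on register $L+1$ and on $W_{\mathrm{id}}$, so they are shared by all $\rho$. The statements $y_{q-j+1}<\dots<y_q$ are obtained from one another by adding one comparison at a time, and so need $O(q)$ gates in all. Likewise, the statements that the first $\rho-1$ flags are up need $O(L)$ gates in all. The rest takes $O(1)$ gates per exchange.

There are $L+8$ bands and $O(s)$ rungs, and $s=O(\log(L+7))$ for fixed $\theta$. Hence, for a constant $c_0$ depending only on $\theta$,
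$$\text{at most }\ qL+c_0(q+L)\ \text{ indices are used, and }\ H\le c_0DL.\tag{4.5}$$

The next two lemmas describe the registers before a round and during an exchange.

**Lemma 4.3** *Let $x\in X$ and $a(x)\le0$. If $x$ holds $\omega_0$, or if $a(x)<-2$, then $x$ is locked at $\omega_0$.*

Proof: For $-2<a\le0$ all write-gates are false, and Lemma 4.2(1) applies. For $a<-1$ the bus $W_*$ is selected and all read-gates are false. For $a<-2$ all write-gates are true as well. Now use Lemma 4.2(3). □

**Lemma 4.4** *Let $x\in X$, $j\ge0$ and $e=j \bmod E$. Suppose that $b\ge3$, that $4e\le a\le4e+4$, and that every register other than $\rho_e$ holds its word in $\omega_j$. Then these registers are locked at those words.*

*Suppose also that $a\ne4e+2$. Let $w$ be the word of register $\rho_e$ in $\omega_j$ if $a<4e+2$, and in $\omega_{j+1}$ if $a>4e+2$. If register $\rho_e$ holds $w$, or if $4e+1<a<4e+3$, then it is locked at $w$.*

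Proof: The write-gates of the other registers are false, so Lemma 4.2(1) gives the first assertion. It also gives the second when $a\in\{4e,4e+4\}$.

In the remaining cases one gate $\mathrm{act}_k$, with $k\in\{2e,2e+1\}$, is true and all others are false. The value of $\Sigma_k$ is $w$. If $\Sigma_k$ is the constant source, then $W_*$ is selected. Otherwise $\Sigma_k$ reads a register other than $\rho_e$, holding a word $y$, and each $W_\pi$ holds $y\pi$ by Lemma 4.2(2). Every comparison in the condition of $\Sigma_k$ is then made in a band holding the correct word, so the condition is evaluated correctly.

In both cases a bus holding $w$ is selected. The gate $\mathrm{read}_{\rho_e}$ is false, and $\mathrm{write}_{\rho_e}$ is true if $4e+1<a<4e+3$. Lemma 4.2(3) completes the proof. □

## 5 The lower bound

The motion forced on a path is as follows. While $b\ge3$, moving $a$ from $0$ to $4E$ executes one round. To go beyond $4E$ the path must lower $b$ to $1/3$, but $b$ cannot pass below $1$ unless the counter is at home. So the only way forward is to return to $a=0$ along $b=1$, where the registers are frozen, and to execute another round.

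**Theorem 5.1** *For every $\theta\in(0,1)$ there are constants $C$ and $n_0$ with the following property. For all $n\ge n_0$ and every positive integer $D$, there exist an integer $n\times n$ matrix $M$, with entries at most $CD\log n$ in absolute value, and disjoint sets $J_1,\dots,J_L\subset N$ of size $q$, such that*
$$(q!)^L\ge\frac{n!}{(C\log n)^n}$$
*and $f(x)=Mx$ satisfies:*

*(1) $f_1(x)>f_2(x)>f_i(x)$ for all $i>2$ and $x\in S^{n-1}$;*

*(2) every connected set $\Gamma\subset X(\theta)$ that contains a point with $x_2\ge x_1/D$ and a point with $x_2\le x_1/(2D)$ displays all $(q!)^L$ patterns.*

Proof: Take $L=\lceil\log n\rceil$ and $q=\lfloor(n-c_0L)/(L+c_0)\rfloor$. By (4.5) the construction of Section 4 fits into $n$ indices and has entries of the stated size. We have $qL\ge n-O(n/\log n)$ and $\log q\ge\log n-\log\log n-O(1)$. Hence
$$L\log q!\ \ge\ qL(\log q-1)\ \ge\ n\log n-n\log\log n-O(n),$$
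which gives the stated bound on $(q!)^L$. Property (1) follows from (4.1).

Let $J_\rho$ consist of the first $q$ indices of register $\rho$. Fix $k$ with $0<k<T$. By Lemma 3.2, it suffices for (2) to find a point of $\Gamma$ that is locked at $\omega_{kE}$.

*Step 1: the sets that precede $\omega_{kE}$.* Let $Y_{-1}$ be the set of $x\in X$ that satisfy $a\le0$ and hold $\omega_0$.

For $0\le j<kE$, with $e=j\bmod E$, let $Y_j$ be the set of $x\in X$ such that

- $b\ge3$ and $4e\le a\le4e+4$;
- every register other than $\rho_e$ holds its word in $\omega_j$;
- $x$ holds $\omega_j$ if $a<4e+2$, and holds $\omega_{j+1}$ if $a>4e+2$.

For $1\le i\le k$, let $Z_i$ be the set of $x\in X$ that hold $\omega_{iE}$ and for which $(a,b)$ lies in
$$U=\big(\{0,4E\}\times[1,\infty)\big)\cup\big([0,4E]\times\{1\}\big).$$

All these sets are closed in $X$, and so is their union $Y$. On $Z_i$ all write-gates are false, so every point of $Z_i$ is locked at $\omega_{iE}$ by Lemma 4.2(1).

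*Step 2: the gate $\beta$.* By (4.4) and Lemma 3.2, the following hold at every point $x\in X$.

(i) If $a<0$ or $a>4E$, then $b\le1/3$.

(ii) If $0<a<4E$, and either $b>1$ or $x$ holds $\omega_0$, then $b\ge3$.

(iii) If $b<1$ and $x$ holds $\omega_{iE}$ with $0<i<T$, then $b\le1/3$.

*Step 3: every $x\in Y\setminus Z_k$ is an interior point of $Y$ relative to $X$.* Let $x'\in X$ be sufficiently close to $x$, and write $a'=a(x')$ and $b'=b(x')$. In particular we require that $|a'-a|<1/2$, that $|b'-b|<1/2$, and that every register locked at $x$ is locked at the same word at $x'$. We show that $x'\in Y$.

Suppose $x\in Y_{-1}$. By Lemma 4.3, $x'$ holds $\omega_0$. If $a'\le0$, then $x'\in Y_{-1}$. Otherwise $0<a'<1/2$, so $b'\ge3$ by (ii), and $x'\in Y_0$.

Suppose $x\in Z_i$ with $i<k$. Then $x'$ holds $\omega_{iE}$ and $b'>1/3$. By (i) and (iii), $0\le a'\le4E$ and $b'\ge1$. If $(a',b')\in U$, then $x'\in Z_i$. If not, (ii) gives $b'\ge3$. In that case $b>1$, so $a=0$ or $a=4E$. Accordingly $x'\in Y_{iE}$ or $x'\in Y_{iE-1}$.

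Suppose $x\in Y_j$ with $j\ge0$. If $a\in\{0,4E\}$, then $x$ also lies in $Y_{-1}$ or in some $Z_i$, and these cases have been treated or excluded. So let $0<a<4E$. We may then assume $0<a'<4E$, and (ii) gives $b'\ge3$. Two cases remain.

- If $a\ne4e+2$, all registers are locked at $x$ by Lemma 4.4, so $x'$ holds the same state as $x$. We may assume that $a'$ is on the same side of $4e+2$ as $a$. Then $x'\in Y_j$ if $4e\le a'\le4e+4$, while $x'\in Y_{j-1}$ if $a'<4e$, and $x'\in Y_{j+1}$ if $a'>4e+4$. Since $0<a'<4E$, the neighboring exchange belongs to the same round, so its set is part of $Y$.
- If $a=4e+2$, the registers other than $\rho_e$ are locked at $x$ and hold the same words at $x'$. If $a'=a$, this already gives $x'\in Y_j$. If $a'\ne a$, Lemma 4.4 applied at $x'$ shows that register $\rho_e$ holds the required word, and again $x'\in Y_j$.

*Step 4: conclusion.* The set $\Gamma$ contains a point with $a\le-3$, which lies in $Y_{-1}$ by Lemma 4.3. It also contains a point with $a>4E$, which is not in $Y$. If $\Gamma$ missed $Z_k$, then by Steps 1 and 3 the set $\Gamma\cap Y$ would be a nonempty proper subset of $\Gamma$ that is both open and closed in $\Gamma$. Hence $\Gamma$ meets $Z_k$, whose points are locked at $\omega_{kE}$. □

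The next corollary shows that sets $\Gamma$ as in the theorem exist, and that Lemma 2.3 is nearly sharp.

**Corollary 5.2** *Fix $\theta\in(0,1)$. Let $P(n)$ be the least number such that, for every affine $f$, any two points in one component of $X(\theta)$ are joined in $X(\theta)$ by a path with at most $P(n)$ linear pieces. Then, for large $n$,*
$$\frac{n!}{n^2(C\log n)^n}\le P(n)\le2^{n-1}n!.$$
*In particular $P(n)=(n!)^{1+o(1)}$.*

Proof: The upper bound is Lemma 2.3. For the lower bound take $D=\lceil1/\theta\rceil$, take $f$ from Theorem 5.1, and let $v$ be the barycenter.

Browder's theorem [2] states that for a continuous map $\Psi:[t_0,t_1]\times S^{n-1}\to S^{n-1}$, some connected set of solutions of $\Psi(t,x)=x$ meets both $t=t_0$ and $t=t_1$. Apply it on $[1/(2D),1/D]$, with $\Psi(t,x)$ the point of $A(t)$ nearest to $x+f(x)$. The solutions are the stationary points of $f$ on $A(t)$. By Lemma 2.4 they lie in $X(\theta)$ and satisfy $x_2/x_1=t$. So one component of $X(\theta)$ contains two points as in Theorem 5.1(2).

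Every path in $X(\theta)$ between them displays all patterns. On a segment each difference $f_i-f_j$ changes sign at most once, so a segment displays at most $n^2$ patterns. □

Our function is degenerate, since many of its components can tie. The following lemma shows that the bound does not depend on this.

**Lemma 5.3** *Let $f$ be as in Theorem 5.1 and let $\delta>0$. There is an $\varepsilon>0$ such that the following holds for every function $f'$ with $\|f'-f\|\le\varepsilon$ on $S_\delta=\{x\in S^{n-1}\mid x_i\ge\delta\text{ for all }i\}$. Statement (2) of the theorem is valid for $f'$ and every compact connected set $\Gamma\subset S_\delta$ of its $\theta$-robust stationary points.*

Proof: Otherwise there are functions $f^h$ converging uniformly to $f$ on $S_\delta$, and sets $\Gamma_h$ that satisfy the hypotheses for $f^h$ but miss a pattern. Passing to a subsequence, we may assume that the pattern is always the same and that $\Gamma_h$ converges in the Hausdorff metric. The limit $\Gamma\subset S_\delta$ is compact and connected, and it contains the two required points.

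Let $x\in\Gamma$ be the limit of points $x^h\in\Gamma_h$. If $f_i(x)<f_j(x)$, then $f^h_i(x^h)<f^h_j(x^h)$ for large $h$, and so $x_i\le\theta x_j$. Thus $\Gamma\subset X(\theta)$, and some $x\in\Gamma$ displays the missing pattern for $f$. Since a pattern consists of strict inequalities, $x^h$ displays it for $f^h$ when $h$ is large. This is a contradiction. □

## 6 The algorithm

We need only the following facts about the algorithm in Section 4 of [20]. Let $\bar f$ be the piecewise linear approximation of $f$ on the $P$-triangulation with grid size $d^{-1}$. The algorithm traces a continuous path from $v$ and maintains a chain $I$ and a level $j\ge0$, initially $0$.

- Every point $x$ of the path satisfies $\bar f(x)\in F^*(I)$.
- At level $j\ge1$, the point $x$ is a convex combination of a point of $F_{2^{-j}}(I)$ and a point of $F_{2^{-j-1}}(I)$.
- The level changes by one at a time, and a change between $j-1$ and $j$ takes place at a point of $F_{2^{-j}}(I)$. Such a point is the algorithm's $2^{-j}$-robust stationary point of $\bar f$.
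- Every change of $I$ is accompanied by a linear programming pivot step.

The theorem below applies to every run with these properties, whether they are secured by the nondegeneracy assumption of [20] or by a rule for breaking ties.

**Theorem 6.1** *Let $n$ be large and let $v$ be an interior starting point. Choose integers $D\ge2v_{(1)}/v_{(2)}$ and $k\ge1+\log_2D$, and let $f$ be the function of Theorem 5.1 for $\theta=1/2$ and this $D$. Then, for every grid size, the algorithm makes at least*
$$\frac{n!}{(C\log n)^n}-1$$
*pivot steps before it reaches a face $F_{2^{-k}}(I)$, where $C$ is an absolute constant. The same holds for all continuous functions in a uniform neighborhood of $f$ that does not depend on the grid size.*

Proof: Let $\delta=\min_{1\le j\le k}p_n(2^{-j})$. Take $\varepsilon$ from Lemma 5.3, small enough that perturbations of size $\varepsilon$ also preserve Theorem 5.1(1). Let the algorithm run on a function within $\varepsilon$ of $f$. Because $f$ is linear, the piecewise linear approximation $\bar f$ of that function is also within $\varepsilon$ of $f$, for every grid size.

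Consider the path up to its first point on a face $F_{2^{-k}}(I)$. Let $\Gamma$ be the part from its last change from level $0$ to level $1$ onward. By Lemma 2.4, $\Gamma$ lies in $S_\delta$ and consists of $1/2$-robust stationary points of $\bar f$. The same lemma shows that $x_2/x_1=v_{(2)}/(2v_{(1)})\ge1/D$ at the first point of $\Gamma$, and that $x_2/x_1\le2^{-k}\le1/(2D)$ at the last. By Lemma 5.3, $\Gamma$ displays all $(q!)^L$ patterns.

Since the members of a chain $I$ are nested, two vectors of $F^*(I)$ never order a pair of indices strictly in opposite ways. Each chain therefore accounts for at most one pattern. So the chain changes at least $(q!)^L-1$ times. □

For the barycenter we may take $D=2$ and $k=2$. The entries of $M$ are then $O(\log n)$, and all the steps counted occur between the boundaries of $A(1/2)$ and $A(1/4)$. With $D=4$ and $k=3$, one matrix serves for all starting points whose two largest coordinates are within a factor $2$ of each other.

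## 7 Examples

*Example 1: excess demand.* Let $f$ be as in Theorem 6.1, and put $\zeta(p)=f(p)-(p^Tf(p))1_N$ for $p\in S^{n-1}$. Extended homogeneously of degree zero, $\zeta$ is continuous and satisfies Walras' law, so it is an excess demand function in the sense of Section 5 of [20]. Its only normalized equilibrium price vector is $(1,0,\dots,0)^T$. The piecewise linear approximations of $\zeta$ and $f$ differ at each point by a multiple of $1_N$, which does not affect membership in $F^*(I)$. Hence the bound of Theorem 6.1 holds for $\zeta$.

*Example 2: bimatrix games.* Take $M$ from Theorem 5.1 and form the imitation game [13] in which the row player has payoff matrix $M$ and the column player has the identity matrix. Against mixed strategies $y$ of the row player and $x$ of the column player, row $i$ earns $(Mx)_i$ and column $i$ earns $y_i$. The first row is strictly dominant, so the game has a unique Nash equilibrium.

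In a $\theta$-proper equilibrium, $(Mx)_i<(Mx)_j$ implies $y_i\le\theta y_j<y_j$, which in turn implies $x_i\le\theta x_j$. Thus $x\in X(\theta)$. So along every path of $\theta$-proper equilibria on which $x_2/x_1$ falls from $1/D$ to $1/(2D)$, the rows are ranked in at least $n!/(C\log n)^n$ ways.

In particular, take $\theta=1/2$ and $D=2$, and restrict both players to $A(t)$ with $v$ the barycenter. This is the perturbation of Kohlberg and Mertens [11]. By Lemma 2.4, equilibria of the restricted game are $t$-proper and have $x_2/x_1=t$. Hence every path of such equilibria leading from $t=1/2$ to $t=1/4$ passes through $(n!)^{1-o(1)}$ rankings after its last visit to $t=1/2$.

*Example 3: perfection.* Weaken Definition 2.1 by asking only that $x_i\le\theta$ whenever $f_i(x)$ is not maximal. For affine $f$ the resulting set is the union of $2^n-1$ relatively closed convex sets, one for each nonempty $J\subseteq N$. On the set for $J$, the components $f_j$ with $j\in J$ are maximal and $x_i\le\theta$ for $i\notin J$. As in Lemma 2.3, two points of one component are joined by a path with fewer than $2^n$ linear pieces. The growth to $(n!)^{1+o(1)}$ in Corollary 5.2 is therefore caused by the requirement that the inferior coordinates be ranked among themselves.
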